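\documentclass[a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\wh{\widehat}
\def\wt{\widetilde}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\NULL}{NULL}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Local sparsity and the cost of asynchrony in generalized varying coefficient models with separately observed covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each of $p$ longitudinal covariates has its own visit times, kernel weighting calls for subjects in whom all $p+1$ variables are measured almost simultaneously. We determine how many variables really have to coincide in a locally sparse generalized varying coefficient model. Where $s$ slopes are nonzero, the answer is an explicit integer $\kappa(s)$ that depends only on $s$ and the link. For $s\ge2$ it equals $2$ for the identity link, $\lceil s/2\rceil+1$ for the log link, $\min\{s,\lceil(s+3)/2\rceil\}$ for the logit link and $s$ for the probit link. Suppose that the covariates are bounded and nondegenerate, joint moments are $\gamma$-H\"older in time, visits are noninformative and spread over the study period, $s$ is bounded, and $p$ is at most polynomial in the sample size $n$. One estimator, which is not told the local value of $s$, then keeps every true zero and detects every slope above a multiple of $(\log n/n)^{\gamma/\{2\gamma+\kappa(s)\}}$. Under independent sparse visit schedules no estimator can improve this order. It is also the minimax rate of uniform estimation, although for the log link with even $s\ge4$ and the logit link with odd $s\ge5$ we need the linear predictor to have a short range. On a short range centred outside a discrete set, all the results hold for every analytic increasing link.
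\end{abstract}

\section{Introduction}

A generalized varying coefficient model \citep{ht93,cfl00} relates a response process to the current values of covariate processes through coefficients that change with time. With $p$ covariates it reads
\begin{align}
E\{Y(t)\mid \mathbf X(t)\}=g\Big\{\beta_0(t)+\sum_{j=1}^p\beta_j(t)X_j(t)\Big\},\qquad t\in\mathcal T=[0,1],\label{model}
\end{align}
where $\mathbf X=(X_1,\dots,X_p)$ and $g$ is a known increasing link function. Here $g$ maps the linear predictor to the mean, so the log link is $g=\exp$. We study \eqref{model} when each of the $p+1$ variables is measured a few times on a schedule of its own, as laboratory tests are in health records.

Methods for asynchronous measurements fall into two families. One aligns the data before fitting \citep{xd10,sen13}. The other weights pairs of visits by a kernel of their distance in time. It goes back to \citet{czf15}, who obtained the pointwise rate $n^{-1/3}$ for varying coefficients under two derivatives, and it was developed by \citet{clf16}, \citet{cc17} and \citet{lsc23}. This theory treats asynchronous covariates that are recorded together, so a response visit has to be close to only one other visit. If the covariates are recorded separately, a product kernel with bandwidth $h$ uses at time $t$ only the subjects with all variables measured near $t$. There are about $nh^{p+1}$ of them. We know of no result that says how much of this loss is unavoidable.

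A coefficient function is locally sparse if it vanishes on part of $\mathcal T$. Such functions were estimated in functional regression by \citet{jwz09} and \citet{lin17}, and in longitudinal mixed models by \citet{fon26}. The closest work to ours is that of \citet{zzz24}. They introduced local sparsity into \eqref{model} for asynchronous data, proved consistency and sparsistency for one covariate, and remarked that further covariates are easily added. That is so when the covariates share their visit times. For separately observed covariates, we show that local sparsity does more than help interpretation: it sets the exponent of the convergence rate.

There is related work without a time index. Linear regression needs only pairs of variables to be seen together \citep{css11,lw12}. \citet{bhk16} proved limits on the precision attainable from few attributes per example, and \citet{cho26} give minimax bounds for logistic regression with missing covariates. In our problem a set of $k$ variables is seen together with probability of order $h^k$, so the exact value of $k$ matters.

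Our contributions are as follows. First, for every analytic link we give a formula for the number $\kappa(s)$ of variables that must coincide where $s$ covariates are active. Second, we construct an estimator whose accuracy at time $t$ is governed by the number of covariates active at $t$, and not by $p$. Third, we prove matching lower bounds under independent sparse visit schedules. The upper bounds need the regularity conditions of Section \ref{SecTheory}, including a positivity condition on certain weights that holds for the usual links. Under these conditions the result for zero regions is sharp for every $s$. The result for estimation is sharp except at certain values of $s$, where we need the linear predictor to have a short range.

Several ingredients are borrowed. Exponential reweighting of a residual was used for the log link by \citet{mul97} and for the logit link by \citet{hw01}. Choosing a sparse vector subject to moment constraints follows \citet{ct07}. The duality between low-order marginals and low-degree functions, and the use of parity to hide a signal, are standard in work on bounded indistinguishability \citep{bivw16}. Extracting an exponential solution of a linear system by the Nullstellensatz is an idea from spectral synthesis \citep{lef58}.

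Section \ref{SecMethod} defines $\kappa(s)$ and the estimator. Section \ref{SecTheory} states the upper and lower bounds, Section \ref{SecEx} evaluates them for common links, and Section \ref{SecDis} discusses their scope. The proofs follow in the Supplementary Materials.

\section{Methodology}\label{SecMethod}

\subsection{Coincidence order}

Put $Z_0=Y$ and $Z_j=X_j$ for $j\ge1$. There are $n$ independent and identically distributed subjects. In each subject, every $Z_j$ is recorded on its own finite random set of visit times. The covariates take values in $[-1,1]$.

For $b\in\mathbb R^{p+1}$ write $\eta_b(x)=\sum_{j=0}^pb_jx_j$ with $x_0=X_0=1$, let $\supp(b)=\{j\ge1:b_j\ne0\}$, and let $\|b\|$ be the Euclidean norm. The number of covariates active at time $t$ is $s(t)=|\supp\beta(t)|$. For fixed $u_0$, $B>0$ and $\bar s\ge1$, the vector $\beta(t)$ lies in
\[
\mathcal B=\Big\{b:\ |b_0-u_0|+\sum_{j\ge1}|b_j|\le B,\ |\supp(b)|\le\bar s\Big\}.
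\]
The linear predictor then lies in $J=[u_0-B,u_0+B]$. We set $K=2\bar s+1$.

An \emph{exponential fraction} for $g$ is an identity $gR=Q$ on $J$, with $R\not\equiv0$, in which
\[
Q(u)=\sum_{\lambda\in\Lambda}Q_\lambda(u)e^{\lambda u},\qquad R(u)=\sum_{\lambda\in\Lambda}R_\lambda(u)e^{\lambda u}.
\]
Here $\Lambda\subset\mathbb C$ is finite, and $Q_\lambda,R_\lambda$ are complex polynomials that are not both zero. With $\deg0=-\infty$, define
\[
d_\lambda=\max(\deg Q_\lambda,\,1+\deg R_\lambda),\qquad d=\sum_\lambda d_\lambda,\qquad r=|\Lambda|.
\]
Note that $d,r\ge1$. Let $\sigma(s)$ be the largest integer $\sigma\ge1$ such that some fraction satisfies $d+r\sigma\le s-1$, and let $\sigma(s)=0$ if there is none. The \emph{coincidence order} of $g$ is
\begin{align}
\kappa(s)=\max\{2,\ s-\sigma(s)\}.\label{kappa}
\end{align}
Since $\sigma(s)\le\sigma(s+1)\le\sigma(s)+1$, we have $\kappa(s)\le\kappa(s+1)\le\kappa(s)+1$.

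\subsection{Estimating equation}\label{SecEE}

An \emph{elementary function of order $k$} is either $\phi(x_A)$ with $|A|=k$, or $y\phi(x_A)$ with $|A|=k-1$, where $A\subseteq\{1,\dots,p\}$ and $\phi$ is smooth. It involves $k$ of the $p+1$ variables. We weight the residual so that it becomes a sum of elementary functions of low order.

Let $a\in\mathcal B$, and let $S\subseteq\{1,\dots,p\}$ have $s-1\le\bar s$ elements. If $\sigma(s)=0$, put $w_{a,S}=1$. Otherwise fix a fraction that attains $\sigma(s)$. Partition $S$, by a fixed rule, into sets $S_\lambda$ with $|S_\lambda|\ge d_\lambda+\sigma(s)$. This is possible because $d+r\sigma(s)\le|S|$. Put
\begin{align}
w_{a,S}(x)=\mathrm{Re}\Big[R\{\eta_a(x)\}\exp\Big(-\sum_{\lambda\in\Lambda}\lambda\sum_{l\in S_\lambda}a_lx_l\Big)\Big].\label{weight}
\end{align}
Call $(a,S,v)$, with $v\in\{0,\dots,p\}$, a \emph{probe} if at most one covariate outside $S$ belongs to $\supp(a)\cup\{v\}$. For every probe,
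\begin{align}
x_vw_{a,S}(x)\,[y-g\{\eta_a(x)\}]\ \text{ is a sum of elementary functions of order at most }\kappa(s).\label{split}
\end{align}
If $\sigma(s)=0$, this is clear, since $yx_v$ has order at most $2$ and $x_vg(\eta_a)$ has order at most $s$. Otherwise, multiply $x_ve^{\lambda\eta_a}$ by the exponential in \eqref{weight}. The coordinates in $S_\lambda$ cancel from the exponent, so the product involves at most $s-d_\lambda-\sigma(s)$ covariates. Each monomial of $R_\lambda(\eta_a)$ adds at most $d_\lambda-1$ covariates, and each monomial of $Q_\lambda(\eta_a)$ adds at most $d_\lambda$. The former terms are multiplied by $y$ and the latter are not, so \eqref{split} follows. The number of terms, and their derivatives of any fixed order, are bounded uniformly over probes.

For example, take the log link, $S=\{1,2,3\}$, $v=4$ and $\supp(a)=\{1,2,3,4\}$. The weight is $e^{-a_3x_3}$, and the function in \eqref{split} is
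\[
yx_4e^{-a_3x_3}-x_4e^{a_0+a_1x_1+a_2x_2+a_4x_4}.
\]
Each term involves three of the five variables.

For a probe and $b\in\mathcal B$, the estimating function is
\begin{align}
U_t(b;a,S,v)=E\big(X_v(t)\,w_{a,S}\{\mathbf X(t)\}\,[Y(t)-g\{\eta_b(\mathbf X(t))\}]\big).\label{EE}
\end{align}
By \eqref{model} it vanishes at $b=\beta(t)$.

\subsection{Algorithm}

Let $\gamma>0$ be the smoothness in Assumption \ref{AssSmooth} below, let $\ell=\lceil\gamma\rceil-1$, and define
\[
\epsilon_k=\Big(\frac{\log n}{n}\Big)^{\gamma/(2\gamma+k)},\qquad
\frac1{h_k}=\Big\lceil\Big(\frac n{\log n}\Big)^{1/(2\gamma+k)}\Big\rceil .
\]
For an elementary function $F$, let $E_tF$ be its mean when all its variables are taken at time $t$. The estimator uses two constants, $m$ and $\tau$, and is computed as follows.

\begin{description}
\item[Step 1.] Estimate $E_tF$ for $F$ of order $k\ge1$. Partition $\mathcal T$ into intervals of length $h_k$, and let $I$ be the one containing $t$. Cut $I^k$ into $m^k$ equal boxes, with one axis for each variable of $F$. For a box $O$, let $\mathcal I_O$ be the set of subjects in whom each of these variables has a visit in the corresponding side of $O$. The earliest such visits give a point $T_{iO}\in O$ and a value $F_{iO}$ of $F$. Regress $F_{iO}$ on the polynomials in $T_{iO}$ of total degree at most $\ell$, with weights $1/|\mathcal I_O|$. Let $\wh E_tF$ be the fitted value at $(t,\dots,t)$, or zero if some $\mathcal I_O$ is empty. Constants are their own estimates.

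\item[Step 2.] Estimate \eqref{EE} by
\[
\wh U_t(b;a,S,v)=\wh E_t\big[x_vw_{a,S}\{y-g(\eta_a)\}\big]+\wh E_t\big[x_vw_{a,S}\{g(\eta_a)-g(\eta_b)\}\big].
\]
The first part is computed term by term from \eqref{split}. The second is treated as a single elementary function, of order at most $K$.

\item[Step 3.] Let $\mathcal C(t)$ be the set of $b\in\mathcal B$ such that, for every probe,
\begin{align}
|\wh U_t(b;a,S,v)|\le\tau\big\{\epsilon_{\kappa(|S|+1)}+\epsilon_K\|a-b\|\big\}.\label{set}
\end{align}

\item[Step 4.] Let $\wt\beta(t)$ be any element of $\mathcal C(t)$ with smallest support. For $j\ge1$, set $\wh\beta_j(t)=0$ if some $b\in\mathcal C(t)$ has $b_j=0$. In all other cases, including $j=0$, set $\wh\beta_j(t)=\wt\beta_j(t)$. If $\mathcal C(t)$ is empty, set $\wh\beta(t)=0$.
\end{description}

\subsection{Selection of tuning parameters}

The integer $m$ must exceed a constant that depends only on $\ell$ and $K$. The threshold $\tau$ must exceed a constant that depends on $m$ and on the constants in the assumptions below. The procedure uses $\gamma$ and $\mathcal B$. It does not use $s(t)$, the active sets, the law of the covariates or the visit intensities.

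\section{Theoretical results}\label{SecTheory}

Write $\NULL(f)=\{t\in\mathcal T:f(t)=0\}$. The positive constants $c_V,c_X,L,\alpha$ below do not depend on $n$.

\begin{assumption}\label{AssLink}
(a) The link $g$ is real analytic on an open interval containing $J$, and $g'>0$ on $J$. (b) The fractions used in \eqref{weight} have $R(u_0)=1$, and the weights $w_{a,S}(x)$ are bounded below by a positive constant.
\end{assumption}

\begin{assumption}\label{AssVisit}
The visit times are independent of $(Y,\mathbf X)$. For any $k\le K$ variables and any $k$ subintervals of $\mathcal T$ of a common length $x$, the probability that each variable has a visit in its own subinterval is at least $c_Vx^k$.
\end{assumption}

\begin{assumption}\label{AssBound}
We have $\bar s\le p\le n^\alpha$. For every $t$, $\beta(t)\in\mathcal B$, $|X_j(t)|\le1$ and $E\exp\{|Y(t)|/L\}\le2$. Moreover, $E[\eta_b\{\mathbf X(t)\}^2]\ge c_X\|b\|^2$ whenever $|\supp(b)|\le2\bar s$.
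\end{assumption}

\begin{assumption}\label{AssSmooth}
Let $F$ be an elementary function of order $k\le K$ with $\|\phi\|_{C^{\ell+1}}\le1$. Let $\mu_F(t_1,\dots,t_k)$ be its mean when its $k$ variables are taken at times $t_1,\dots,t_k$. The partial derivatives of $\mu_F$ of orders $0,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(\gamma-\ell)$-H\"older with constant $L$.
\end{assumption}

\begin{assumption}\label{AssIndep}
The visit times of different variables are independent of each other and of $(Y,\mathbf X)$, and their laws do not depend on $n$. The number $N_j$ of visits of $Z_j$ satisfies $Ez^{N_j}<\infty$ for every $z>0$. Given $N_j$, the times are independent with a bounded density.
\end{assumption}

Assumption \ref{AssLink}(b) holds for every $B$ if $\sigma(s)=0$, or if the fractions have real exponents and coefficients and $R>0$ on $J$. This covers all the links in Section \ref{SecEx}. For an arbitrary analytic link it holds when $B$ is small and $u_0$ avoids the zeros of finitely many denominators, because the weights tend to $1$ as $B\to0$.

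Assumption \ref{AssSmooth} is a version, for several covariates, of the smoothness of cross moments used by \citet{czf15} and \citet{zzz24}, where $\gamma=2$. If $\gamma\le1$ and $Y$ is bounded, it follows, for a suitable $L$, from $E|Z_j(t)-Z_j(t')|\le C|t-t'|^\gamma$. Assumption \ref{AssIndep} is used only for the lower bound. Independent Poisson processes with intensities bounded above and below satisfy Assumptions \ref{AssVisit} and \ref{AssIndep} together.

For $s\ge1$, let $\Delta_s$ be the supremum of $|w_{a,S}(x)-1|$ over $a\in\mathcal B$, $|S|=s-1$ and $x\in[-1,1]^p$. Call $s\ge0$ \emph{regular} if
\begin{align}
\kappa(s+1)=\kappa(s)\qquad\text{or}\qquad\Delta_s\le\frac{c_X\min_Jg'}{2(s+1)\max_Jg'}.\label{regular}
\end{align}
In particular, $s$ is regular if $\sigma(s)=0$, and every $s\le\bar s$ is regular when $B$ is small enough.

\begin{theorem}\label{TheConsis}
Suppose that Assumptions \ref{AssLink}--\ref{AssSmooth} hold and that $m$ and $\tau$ are large enough constants. There is a constant $C$ such that, for all large $n$, with probability at least $1-1/n$ and simultaneously for all $t\in\mathcal T$,
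\[
\|\wh\beta(t)-\beta(t)\|\le
\begin{cases}
C\epsilon_{\kappa(s(t))}&\text{if $s(t)$ is regular},\\
C\epsilon_{\kappa(s(t)+1)}&\text{otherwise}.
\end{cases}
\]
\end{theorem}

The exponent thus changes along $\mathcal T$ with the number of active covariates. The next theorem concerns the zero regions and does not need regularity.

\begin{theorem}\label{TheSpar}
Under the conditions of Theorem \ref{TheConsis} and on the same event, for every $j\ge1$,
\[
\NULL(\beta_j)\subseteq\NULL(\wh\beta_j)\subseteq\big\{t:|\beta_j(t)|\le C\epsilon_{\kappa(s(t))}\big\}.
\]
Outside the last set, $\wh\beta_j(t)$ has the sign of $\beta_j(t)$.
\end{theorem}

Let $\mathcal P_s$ be the class of laws of $(Y,\mathbf X)$ that satisfy \eqref{model} and Assumptions \ref{AssBound} and \ref{AssSmooth}, with $s(t)\le s$ for all $t$.

\begin{theorem}\label{TheLower}
Suppose that Assumptions \ref{AssLink}(a) and \ref{AssIndep} hold, $1\le s\le\bar s\le p\le n^\alpha$, $c_X\le1/4$, and $L$ exceeds a constant depending on $g(J)$. For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $n$ and every estimator $\check\beta$.
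\begin{enumerate}
\item[(a)] For some law in $\mathcal P_s$, with probability at least $1-\varepsilon$,
\[
\sup_t|\check\beta_s(t)-\beta_s(t)|\ge c\,\epsilon_{\kappa(s)}.
\]
\item[(b)] For some law in $\mathcal P_s$, with probability at least $1-\varepsilon$, at least one of the inclusions
\[
\NULL(\beta_s)\subseteq\NULL(\check\beta_s)\subseteq\{t:|\beta_s(t)|<c\,\epsilon_{\kappa(s)}\}
\]
fails.
\end{enumerate}
\end{theorem}

Hence, under Assumptions \ref{AssLink}--\ref{AssIndep} and with $c_X$ and $L$ as in Theorem \ref{TheLower}, $\epsilon_{\kappa(s)}$ is the exact order of the smallest effect that can be separated from a zero region in $\mathcal P_s$. If $s$ is regular, it is also the minimax rate of uniform estimation over $\mathcal P_s$. The same estimator attains these rates for all $s\le\bar s$.

The laws in Theorem \ref{TheLower} do not rely on white noise in the covariates. They satisfy $E|Z_j(t)-Z_j(t')|\le C|t-t'|^{\gamma_0}$, where $\gamma_0=\gamma$ if $\gamma<1$, and $\gamma_0$ is any prescribed number in $(0,1)$ otherwise. If $g(J)\subset(0,1)$, their response can be taken to be Bernoulli.

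\section{Examples}\label{SecEx}

Table \ref{Tab} lists the coincidence orders of common links. To verify it, we find for each link a fraction that minimizes $d$ and $r$ simultaneously, or show that there is no fraction.

\begin{itemize}
\item Identity link. The fraction $u/1$ has $d=r=1$.
\item Inverse link, $g(u)=-1/u$ for $u<0$. Every fraction has $R=-uQ$, so $d\ge2$. The fraction $1/(-u)$ has $d=2$ and $r=1$.
\item Log link. Every fraction has $Q=e^uR$, so $r\ge2$. The fraction $e^u/1$ has $d=1$ and $r=2$.
\item Logit link. Every fraction has $R=(1+e^{-u})Q$. Let $\lambda_+$ and $\lambda_-$ be exponents of $Q$ with largest and smallest real part. Both $\lambda_+$ and $\lambda_--1$ occur in $R$, so $d,r\ge2$. The fraction $e^u/(1+e^u)$ has $d=r=2$.
\item Probit and complementary log-log links. By Hadamard's factorization theorem, an entire quotient of exponential polynomials has order of growth at most one. The normal distribution function has order two, and $1-\exp(-e^u)$ has infinite order. So neither has a fraction.
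\end{itemize}

\begin{table}[ht]
\caption{The coincidence order $\kappa(s)$. The formulas are for $s\ge2$.}\label{Tab}
\begin{center}
\begin{tabular}{llcccccccc}
\hline
Link & $\kappa(s)$ & $s=1$ & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
\hline
Identity & $2$ & 2&2&2&2&2&2&2&2\\
Inverse & $\min(s,3)$ & 2&2&3&3&3&3&3&3\\
Log & $\lceil s/2\rceil+1$ & 2&2&3&3&4&4&5&5\\
Logit & $\min\{s,\lceil(s+3)/2\rceil\}$ & 2&2&3&4&4&5&5&6\\
Probit, complementary log-log & $s$ & 2&2&3&4&5&6&7&8\\
\hline
\end{tabular}
\end{center}
\end{table}

For these links every $s$ is regular whatever the value of $B$, except possibly even $s\ge4$ for the log link and odd $s\ge5$ for the logit link.

Take $\gamma=2$. Wherever at most two covariates are active, the rate is $(\log n/n)^{1/3}$ for every link in the table. Up to the logarithm, this is the rate of \citet{czf15}, although there may now be polynomially many covariates on separate schedules. With eight active covariates, the exponent of the detection threshold is $1/3$, $2/9$, $1/5$ and $1/6$ for the identity, log, logit and probit links. So the logit and probit models, which are hard to tell apart on complete data, have different rates here.

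\section{Conclusion and discussion}\label{SecDis}

For separately observed covariates, the cost of asynchrony in \eqref{model} is measured by the integer \eqref{kappa}. It depends on the link and on the number of covariates active at the time in question. Inactive covariates do not affect the exponent.

One gap remains. If $s$ is not regular, we show only that the minimax rate of estimation lies between $\epsilon_{\kappa(s)}$ and $\epsilon_{\kappa(s)+1}$. Also, the lower bound concerns the mean model \eqref{model} under Assumption \ref{AssSmooth}. Faster rates may be possible if the paths are uniformly smooth, if $\beta$ is smoother than the cross moments, or if a Gaussian or Poisson response law is imposed. Finally, the estimator searches over supports and is designed to establish the rates. We have not studied it numerically, and an efficient version with data-driven tuning is left for future work.

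\section*{Supplementary Materials}

Throughout, $C$ and $c$ denote positive constants that do not depend on $n$, $p$ or $t$, and $n$ is large.

\subsection*{S1\quad Proofs of Theorems \ref{TheConsis} and \ref{TheSpar}}

\begin{lemma}\label{LemMoment}
Under Assumptions \ref{AssVisit}--\ref{AssSmooth}, with probability at least $1-1/n$,
\[
|\wh E_tF-E_tF|\le C\|\phi\|_{C^{\ell+K+2}}\,\epsilon_k
\]
for all $t$ and all elementary functions $F$ of order $1\le k\le K$.
\end{lemma}

\begin{proof}
There are at most $n^C$ choices of a set of variables, an interval $I$ and a box $O$. By Assumption \ref{AssVisit}, $|\mathcal I_O|$ is binomial with mean at least $c_Vn(h_k/m)^k$, and $nh_k^k\asymp\epsilon_k^{-2}\log n$. By the Chernoff bound, with probability at least $1-n^{-2}$, every $|\mathcal I_O|$ is at least $c\epsilon_k^{-2}\log n$. Condition on visit times for which this holds.

Let $\Psi$ be the vector of an orthonormal basis, for the uniform law on $I^k$, of the polynomials of degree at most $\ell$. Then
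\begin{align*}
\wh E_tF&=\Psi(t,\dots,t)^\top G^{-1}\frac1{m^k}\sum_O\frac1{|\mathcal I_O|}\sum_{i\in\mathcal I_O}\Psi(T_{iO})F_{iO},\\
G&=\frac1{m^k}\sum_O\frac1{|\mathcal I_O|}\sum_{i\in\mathcal I_O}\Psi(T_{iO})\Psi(T_{iO})^\top.
\end{align*}
The matrix $G$ is an average of Riemann sums for the identity matrix, with mesh $1/m$. Hence $\|G^{-1}\|\le2$ for large $m$. The fit therefore reproduces polynomials of degree at most $\ell$, and the absolute values of its weights have a bounded sum.

First take $\phi(x)=\exp(\mathrm i\omega^\top x)$ with an integer vector $\omega$. The conditional mean of $F_{iO}$ is $\mu_F(T_{iO})$. Taylor's theorem and Assumption \ref{AssSmooth} bound the bias by $C(1+\|\omega\|)^{\ell+1}h_k^\gamma$. For each box, the variables $\Psi(T_{iO})\{F_{iO}-\mu_F(T_{iO})\}$ are independent, centred and uniformly subexponential. Put $x=C'\log n+(K+1)\log(1+\|\omega\|)$. By Bernstein's inequality, except with probability $Ce^{-x}$, their average has norm at most
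\[
C\big\{(x/|\mathcal I_O|)^{1/2}+x/|\mathcal I_O|\big\}\le C(1+\|\omega\|)\epsilon_k.
\]
For large $C'$, the exceptional probabilities sum to less than $n^{-2}$ over all boxes and all $\omega$. On the remaining event, the error is at most $C(1+\|\omega\|)^{\ell+1}\epsilon_k$ for all $\omega$ and $t$.

A general $\phi$ extends to a $2\pi$-periodic function with a comparable $C^{\ell+K+2}$ norm. Its Fourier coefficients are at most $C\|\phi\|_{C^{\ell+K+2}}(1+\|\omega\|)^{-\ell-K-2}$. Summing over $\omega$, whose dimension is at most $K$, gives the result.
\end{proof}

We work on the event of Lemma \ref{LemMoment}, fix $t$, and write $\beta=\beta(t)$ and $s=s(t)$. Since
\[
g(\eta_a)-g(\eta_b)=\eta_{a-b}\int_0^1g'(\eta_b+z\eta_{a-b})\,dz,
\]
the second function in Step 2 has $C^{\ell+K+2}$ norm at most $C\|a-b\|$. Together with \eqref{split}, this shows that, for large $\tau$, the error $|\wh U_t-U_t|$ is at most the right side of \eqref{set}, for all probes and all $b\in\mathcal B$. Consequently $\beta\in\mathcal C(t)$, and every $b\in\mathcal C(t)$ satisfies
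\begin{align}
|U_t(b;a,S,v)|\le2\tau\big\{\epsilon_{\kappa(|S|+1)}+\epsilon_K\|a-b\|\big\}\quad\text{for all probes}.\label{pop}
\end{align}

Take any $a\in\mathcal B$ and $S=\supp(a)$. Then $(a,S,v)$ is a probe for every $v$. By \eqref{model} and Assumptions \ref{AssLink} and \ref{AssBound},
\[
\sum_v(\beta_v-b_v)U_t(b;a,S,v)=E\big[w_{a,S}\,\eta_{\beta-b}\,\{g(\eta_\beta)-g(\eta_b)\}\big]\ge c\|\beta-b\|^2.
\]
The sum has at most $K$ nonzero terms. Apply \eqref{pop}, use $\|a-b\|\le\|a-\beta\|+\|b-\beta\|$, and absorb the last term, which is possible because $\epsilon_K\to0$. We obtain
\begin{align}
\|b-\beta\|\le C_1\big\{\epsilon_{\kappa(|\supp(a)|+1)}+\epsilon_K\|a-\beta\|\big\}\qquad\text{for all }b\in\mathcal C(t),\ a\in\mathcal B.\label{oracle}
\end{align}
Assume that $C_1\epsilon_K\le1/2$. For $j\in\supp(\beta)$, let $a$ be $\beta$ with its $j$th coordinate replaced by zero. Then \eqref{oracle} gives
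\begin{align}
\|b-\beta\|\le C_1\epsilon_{\kappa(s)}+|\beta_j|/2\qquad\text{for all }b\in\mathcal C(t).\label{drop}
\end{align}

\begin{proof}[Proof of Theorem \ref{TheSpar}]
If $\beta_j=0$, then $\wh\beta_j(t)=0$, because $\beta\in\mathcal C(t)$. If $|\beta_j|>2C_1\epsilon_{\kappa(s)}$, then \eqref{drop} gives $|b_j-\beta_j|<|\beta_j|$ for every $b\in\mathcal C(t)$. So every such $b_j$ has the sign of $\beta_j$, and so does $\wh\beta_j(t)=\wt\beta_j(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheConsis}]
By Theorem \ref{TheSpar}, a coordinate that is set to zero in Step 4 has error at most $2C_1\epsilon_{\kappa(s)}$, and at most $s$ of these errors are nonzero. It remains to bound $\|b-\beta\|$ for $b=\wt\beta(t)$. Taking $a=\beta$ in \eqref{oracle} gives the bound $C_1\epsilon_{\kappa(s+1)}$. This settles every case except $\kappa(s+1)>\kappa(s)$ with the second condition in \eqref{regular}. In that case $s\ge2$.

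By minimality, $|\supp(b)|\le s$. Suppose first that $b_j=0$ for some $j\in\supp(\beta)$. Then $|\beta_j|\le\|b-\beta\|$, and \eqref{drop} gives $\|b-\beta\|\le2C_1\epsilon_{\kappa(s)}$.

Otherwise $b$ and $\beta$ have the same support $S^*$. Put $S_v=S^*\setminus\{v\}$ for $v\in S^*$, and let $S_0$ be any one of these sets. Each $(b,S_v,v)$ is a probe, so $|U_t(b;b,S_v,v)|\le2\tau\epsilon_{\kappa(s)}$ by \eqref{pop}. Writing each weight as $1+(w-1)$, we get
\begin{align*}
\sum_{v\in S^*\cup\{0\}}(\beta_v-b_v)U_t(b;b,S_v,v)
&\ge c_X\min_Jg'\,\|\beta-b\|^2-\Delta_s\max_Jg'\,\Big(\sum_v|\beta_v-b_v|\Big)^2\\
&\ge\tfrac12c_X\min_Jg'\,\|\beta-b\|^2.
\end{align*}
Hence $\|b-\beta\|\le C\epsilon_{\kappa(s)}$.
\end{proof}

\subsection*{S2\quad Models with the same low-order marginals}

For functions on a product set, let $V_\rho$ be the span of those that depend on at most $\rho$ coordinates, with $V_{-1}=\{0\}$. Let $\Gamma_M$ consist of $M\ge2$ equally spaced points of $[-1,1]$, including both endpoints. The next lemma is a converse to \eqref{split}.

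\begin{lemma}\label{LemAlg}
Let $0\le\rho\le q-2$, and suppose that $g$ has no fraction with $d+r(q-\rho-1)\le q$. Then there is $M$ such that, for all small $\zeta>0$, the only function $f$ on $\Gamma_M^q$ with
\[
f\in V_\rho,\qquad f(x)\,g\{u_0+\zeta(x_1+\dots+x_q)\}\in V_{\rho+1}
\]
is $f=0$.
\end{lemma}

\begin{proof}
Write $\mathfrak g(u)=g(u_0+u)$. We prove the statement for formal power series, then for truncated series, and then for grids. For a series in $y_1,\dots,y_q$, membership of $V_\rho$ means that each of its monomials involves at most $\rho$ variables. Equivalently, it is annihilated by $\prod_{j\in A}\partial/\partial y_j$ whenever $|A|=\rho+1$. In products, $\mathfrak g$ stands for $\mathfrak g(y_1+\dots+y_q)$.

\emph{Formal series.} Suppose that $0\ne f\in V_\rho$ and $f\mathfrak g\in V_{\rho+1}$. Use the coordinates $u=\sum_jy_j$ and $z_j=y_j$ for $j<q$. Then $\partial/\partial y_j=\partial_u+D_j$, where $D_j=\partial/\partial z_j$ for $j<q$ and $D_q=0$. Write $f=\sum_if_i(z)u^i$, and let $\mathcal M\ne0$ be the module over $\mathbb C[D_1,\dots,D_{q-1}]$ generated by the $f_i$. Any one of the equations $\prod_{j\in A}(\partial_u+D_j)f=0$ is monic in $\partial_u$, so it expresses $f_{i+\rho+1}$ through $f_i,\dots,f_{i+\rho}$. Thus $\mathcal M$ is finitely generated and has a simple quotient. By the Nullstellensatz this quotient is one-dimensional over $\mathbb C$. Hence there are a nonzero linear map $\mathcal L:\mathcal M\to\mathbb C$ and numbers $\xi_1,\dots,\xi_q$ with $\mathcal L\circ D_j=\xi_j\mathcal L$.

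Put $R(u)=\sum_i\mathcal L(f_i)u^i$ and $Q=\mathfrak gR$. We have $R\ne0$, since the $f_i$ generate $\mathcal M$. Applied coefficientwise, $\mathcal L$ commutes with $\partial_u$ and with multiplication by $\mathfrak g(u)$. Therefore
\[
\prod_{j\in A}(\partial_u+\xi_j)R=0\quad(|A|=\rho+1),\qquad
\prod_{j\in A}(\partial_u+\xi_j)Q=0\quad(|A|=\rho+2).
\]
So $R$ and $Q$ are exponential polynomials. Let $m_\lambda$ be the number of $j$ with $\xi_j=-\lambda$. We can choose $A$ to contain only $\max(0,|A|-q+m_\lambda)$ of these indices. For nonzero $R_\lambda$ and $Q_\lambda$ this gives, respectively,
\[
1+\deg R_\lambda\le\rho+1-q+m_\lambda,\qquad1+\deg Q_\lambda\le\rho+2-q+m_\lambda.
\]
Thus $d_\lambda+(q-\rho-1)\le m_\lambda$ for every exponent that occurs. Summing gives $d+r(q-\rho-1)\le q$. By analyticity, a translation of $u$ turns $Q/R$ into a fraction for $g$ with the same $d$ and $r$. This is a contradiction.

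\emph{Truncated series.} For a box $\mathbf m=(m_1,\dots,m_q)$, work modulo $y_1^{m_1},\dots,y_q^{m_q}$. Let $\mathcal K_{\mathbf m}$ be the space of truncated $f\in V_\rho$ with $f\mathfrak g\in V_{\rho+1}$. Truncation to a smaller box maps these spaces into each other. We claim that there is $M$ such that $\mathcal K_{\mathbf m}=0$ whenever all $m_j\ge M$. We use induction on $\rho$ with $q-\rho$ fixed, the case $\rho=-1$ being trivial. The hypothesis of the lemma for $(q,\rho)$ implies that for $(q-1,\rho-1)$. Let $M'\ge1$ be the threshold for the latter pair.

For each $i$, the images in the cube of side $i$ of the spaces $\mathcal K$ of larger and larger cubes decrease. Being finite-dimensional, they stabilize at a space $\mathcal K_i^\infty$, and truncation maps $\mathcal K_{i+1}^\infty$ onto $\mathcal K_i^\infty$. Every element of $\mathcal K_{M'}^\infty$ therefore lifts to a formal solution, and so is zero. Hence there is $M\ge M'$ such that, if all $m_j\ge M$, every $f\in\mathcal K_{\mathbf m}$ vanishes on the cube of side $M'$.

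We enlarge this cube one layer at a time. Suppose that $f$ vanishes on a box $\mathbf m'\le\mathbf m$ with all sides at least $M'$, and that, say, $m_q'<m_q$. On the box with $m'_q$ increased by one, $f=y_q^{m_q'}f_1(y_1,\dots,y_{q-1})$ and
\[
f\mathfrak g=y_q^{m_q'}f_1\,\mathfrak g(y_1+\dots+y_{q-1}).
\]
As $m_q'\ge1$, we get $f_1\in V_{\rho-1}$ and $f_1\mathfrak g(y_1+\dots+y_{q-1})\in V_\rho$ on the box $(m_1',\dots,m_{q-1}')$. By induction $f_1=0$. Repeating this gives $f=0$ and proves the claim.

\emph{Grids.} Take $M\ge2$ as in the claim and put $y=\zeta x$. Identify each function on $(\zeta\Gamma_M)^q$ with its interpolating polynomial, of degree less than $M$ in each variable. For every $\zeta$, this identifies $V_\rho$ with the span of the monomials in at most $\rho$ variables. As $\zeta\to0$, divided differences converge to derivatives, so the interpolant of $f\mathfrak g$ converges to its truncated Taylor series. The linear map from $f\in V_\rho$ to $f\mathfrak g$ modulo $V_{\rho+1}$ thus converges to an injective map between fixed finite-dimensional spaces. It is therefore injective for small $\zeta$.
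\end{proof}

From now on, $k=\kappa(s)$. Choose $y_-<\min_Jg$ and $y_+>\max_Jg$, taking them to be $0$ and $1$ if $g(J)\subset(0,1)$.

\begin{lemma}\label{LemCurve}
There are $M$, a number $\zeta>0$ with $s\zeta\le B/2$, and probability mass functions $\Pi^0_\theta,\Pi^1_\theta$ for $(Y,X_1,\dots,X_s)$ on
\[
\Omega=\{y_-,y_+\}\times\Gamma_M^{s-1}\times\{-1,1\},
\]
analytic in $\theta$ near $0$, with the following properties. Put $\eta=u_0+\zeta\sum_{j<s}x_j$.
\begin{enumerate}
\item[(i)] The conditional mean of $Y$ is $g(\eta)$ under $\Pi_\theta^0$, and $g(\eta+\theta x_s)$ under $\Pi_\theta^1$.
\item[(ii)] $\Pi_0^0=\Pi_0^1=:\Pi$ has full support, and its covariates are uniformly distributed.
\item[(iii)] $\Pi_\theta^0$ and $\Pi_\theta^1$ have the same marginal law on any $k-1$ of the $s+1$ variables.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mu\perp V$ if $\sum_xf(x)\mu(x)=0$ for all $f\in V$. Put $g_\theta=g(\eta+\theta x_s)$. Let $P_0$ be the constant mass function on $\Omega_X=\Gamma_M^{s-1}\times\{-1,1\}$. We first find a function $\nu$ on $\Gamma_M^{s-1}$ with
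\begin{align}
\nu\perp V_{k-2},\qquad g_0\nu+g'(\eta)P_0\perp V_{k-3}.\label{nu}
\end{align}
If $k=2$, take $M=2$ and $\nu=0$. If $k\ge3$, then $k=s-\sigma(s)$. For $q=s-1$ and $\rho=k-3$ we have $q-\rho-1=\sigma(s)+1$. So Lemma \ref{LemAlg} applies, by the maximality of $\sigma(s)$. It shows that no nonzero pair $(F,f)\in V_{k-2}\times V_{k-3}$ satisfies $F+fg_0=0$. By duality, the functionals defined by $\nu$ on $V_{k-2}$ and by $g_0\nu$ on $V_{k-3}$ can be prescribed freely. This gives \eqref{nu}.

Now consider the following linear equations for two functions $(P,\mu)$ on $\Omega_X$:
\begin{align}
\mu\perp V_{k-1},\qquad g_\theta\mu+\frac{g_\theta-g_0}{\theta}P\perp V_{k-2}.\label{curve}
\end{align}
Their coefficients are analytic in $\theta$, and the quotient equals $g'(\eta)x_s$ at $\theta=0$. This never vanishes, so $(P,\mu)\mapsto(\mu,\,g_0\mu+g'(\eta)x_sP)$ is a bijection. Hence the system has full row rank at and near $\theta=0$. The orthogonal projection onto its solution space is therefore analytic in $\theta$.

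Every function in $V_\rho$ on $\Omega_X$ has the form $f_0+x_sf_1$, with $f_0,f_1$ free of $x_s$ and $f_1\in V_{\rho-1}$. So \eqref{nu} shows that $(P_0,x_s\nu)$ solves \eqref{curve} at $\theta=0$. Project it onto the solution space at $\theta$, and rescale so that the first component has total mass one. Call the result $(P_\theta,\mu_\theta)$.

For small $\theta$, both $P_\theta$ and $P_\theta+\theta\mu_\theta$ are positive probability mass functions. Let them be the laws of the covariates under $\Pi^0_\theta$ and $\Pi^1_\theta$, and define the law of the two-valued response by (i). Then (ii) holds. By \eqref{curve}, the two models give the same $Ef$ for $f\in V_{k-1}$ and the same $E(Yf)$ for $f\in V_{k-2}$. As $Y$ has two values, this is (iii).
\end{proof}

\subsection*{S3\quad Proof of Theorem \ref{TheLower}}

We turn Lemma \ref{LemCurve} into processes whose laws differ, in the observed data, only when $k$ variables are measured in one short interval. The covariates $X_{s+1},\dots,X_p$ are independent fair signs, constant in time and independent of everything else. They carry no information, so we consider only $Z_0,\dots,Z_s$.

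\paragraph{Construction.}
Write $\Omega=\prod_{j=0}^s\Omega_j$, and let $\Upsilon=\prod_j\Upsilon_j$ be the uniform mass function. By (ii), $\Pi=2\pi_0\Upsilon+(1-2\pi_0)\Pi'$ for some $\pi_0\in(0,1/2)$ and some mass function $\Pi'$. On each $\Omega_j$, choose a basis consisting of the constant $1$ and of functions with $\Upsilon_j$-mean zero that are bounded by $1$. Expand $(\Pi^0_\theta-\Pi)/\Upsilon$ and $(\Pi^1_\theta-\Pi^0_\theta)/\Upsilon$ in the product basis. Each term has the form
\begin{align}
\varphi(\theta)\prod_{j\in A}e_j(z_j),\label{term}
\end{align}
where $A\ne\emptyset$, the $e_j$ are basis functions with mean zero, and $\varphi$ is analytic with $\varphi(0)=0$. We call the terms of the two expansions terms of the first and second kind. By (iii), all nonzero terms of the second kind have $|A|\ge k$. Let $D$ be the total number of terms, and choose $C_*$ with $|\varphi(\theta)|\le C_*|\theta|$ near $0$ for all of them.

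Put $h=h_k$, $H=1/h$, $\delta=c_0h^\gamma$ and $\pi_1=C_*\delta$, where $c_0$ is a small constant. Partition $\mathcal T$ into intervals $I_1,\dots,I_H$ of length $h$. Take smooth functions $\psi,\bar\psi:\mathbb R\to[0,1]$ of period one with the following properties: on $[0,1]$, $\psi$ is supported in $[1/4,3/4]$ and $\psi(1/2)=1$, while $\bar\psi$ equals $1$ on $[1/4,3/4]$ and vanishes near $0$ and $1$. Let $\theta(t)=\delta\psi(t/h)$. We define laws $\mathbb P_0,\mathbb P_1,\dots,\mathbb P_H$, each a mixture of three types of subject.

\begin{enumerate}
\item With probability $1-2\pi_0$, the path is constant, with law $\Pi'$.

\item With probability $2\pi_0-D\pi_1\ge\pi_0$, the coordinates are independent processes. For $Z_j$, draw $W_j\in(0,1)$ with $P(W_j\le x)=x^{\gamma_0}$, where $\gamma_0<1$ is as stated after Theorem \ref{TheLower}. Lay a uniformly shifted grid of mesh $W_j$ on the line, and give $Z_j$ independent $\Upsilon_j$-distributed values on its cells.

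\item For each term \eqref{term}, with probability $\pi_1$, the subject \emph{carries} that term. Put $\vartheta_j(t)=\varphi\{\theta(t)\}/\pi_1$ for one index $j\in A$, and $\vartheta_j(t)=\bar\psi(t/h)$ for the other indices in $A$. Each interval $I_l$ is either \emph{on} or \emph{off} for this term. Independently over $l$, draw signs $(\xi_{jl})_{j\in A}$. They are uniform on all sign vectors if $I_l$ is off, and uniform on those with product $1$ if it is on. For $j\in A$ and $t\in I_l$, consider the mass function
\[
\Upsilon_j(z)\{1+\xi_{jl}\vartheta_j(t)e_j(z)\},
\]
and for $j\notin A$ use $\Upsilon_j$. Let $Z_j(t)$ be the quantile of this law at a uniform level. The levels are drawn independently for each $j$ and do not change with $t$.
\end{enumerate}
For terms of the first kind, all intervals are on. For terms of the second kind, all intervals are off under $\mathbb P_0$, and only $I_l$ is on under $\mathbb P_l$.

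\paragraph{The laws belong to $\mathcal P_s$.}
Within an interval, every proper subset of the signs is uniformly distributed. So the joint mass function of $Z_0(t_0),\dots,Z_s(t_s)$ is
\begin{align}
\Pi(z)+\Upsilon(z)\sum_{\text{terms}}\ \sum_{l:\,I_l\text{ on}}\pi_1\prod_{j\in A}\vartheta_j(t_j)1_{I_l}(t_j)e_j(z_j).\label{joint}
\end{align}
We have $\pi_1\prod_{j\in A}\vartheta_j(t)=\varphi\{\theta(t)\}$. Under $\mathbb P_l$, the law at time $t$ is therefore $\Pi^1_{\theta(t)}$ for $t\in I_l$, and $\Pi^0_{\theta(t)}$ elsewhere. Thus \eqref{model} holds with
\[
\beta_0=u_0,\qquad\beta_1=\dots=\beta_{s-1}=\zeta,\qquad\beta_s(t)=\theta(t)1_{I_l}(t),
\]
and all other coefficients zero. In particular, $\beta(t)\in\mathcal B$.

Under $\Pi$ the covariates are independent and centred, with variances at least $1/3$. As $\delta\to0$, the eigenvalue condition in Assumption \ref{AssBound} holds with $c_X=1/4$. The summands in \eqref{joint} are smooth, and for a given term they have disjoint supports. Their derivatives of order $i\le\ell+1$ are at most $C\delta h^{-i}$, so the sum has $\gamma$-H\"older norm at most $Cc_0$. Hence Assumptions \ref{AssBound} and \ref{AssSmooth} hold if $L\ge2\max(1,|y_-|,|y_+|)$ and $c_0$ is small.

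For the remark after the theorem, put $x=|t-t'|$. Subjects of the second type contribute at most $E\min(1,x/W_j)\le x^{\gamma_0}/(1-\gamma_0)$ to $P\{Z_j(t)\ne Z_j(t')\}$. Carriers contribute at most $C\delta\min(1,x/h)\le Cx^{\gamma_0}$.

\paragraph{Divergence.}
Condition on the visit times of one subject, and let $f_l$ be the mass function of the observed values under $\mathbb P_l$. The laws $\mathbb P_l$ and $\mathbb P_0$ differ only in the signs $(\xi_{jl})_{j\in A}$ of carriers of the second kind. The sign $\xi_{jl}$ affects the data only if $Z_j$ has a visit in $I_l$. Since proper subsets of these signs are uniform and $|A|\ge k$, we have $f_l=f_0$ outside the event $\mathcal E_l$ that at least $k$ of the variables have a visit in $I_l$. In all cases, $\sum|f_l-f_0|\le2D\pi_1$.

Let $G_j$ be the smallest gap between two visits of $Z_j$, with $G_j=1$ if $N_j<2$. For a subject of the second type with $W_j<G_j$, the observed values of $Z_j$ are independent and uniform. Hence
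\[
f_0\ge\pi_0\prod_{j=0}^sG_j^{\gamma_0}|\Omega_j|^{-N_j},
\]
and so
\[
\sum\frac{(f_l-f_0)^2}{f_0}\le C\delta^2\,1_{\mathcal E_l}\prod_{j=0}^sG_j^{-\gamma_0}|\Omega_j|^{N_j}.
\]
If $T_1,\dots,T_{N_j}$ are the visit times of $Z_j$, then $G_j^{-\gamma_0}\le1+\sum_{i<i'}|T_i-T_{i'}|^{-\gamma_0}$. Their density is bounded and $\gamma_0<1$, so
\[
E(G_j^{-\gamma_0}\mid N_j)\le C(1+N_j^2),\qquad
E\Big\{G_j^{-\gamma_0}\sum_{i''}1_{I_l}(T_{i''})\Bigm|N_j\Big\}\le CN_j^3h.
\]
For the second bound, integrate first over whichever of $T_i,T_{i'}$ is not $T_{i''}$. Now take a union bound over the sets of $k$ variables, and use Assumption \ref{AssIndep}. The chi-squared divergence for one subject is at most $C\delta^2h^k$. It bounds the Kullback--Leibler divergence, so for the whole sample
\[
\KL(\mathbb P_l,\mathbb P_0)\le Cn\delta^2h^k\le Cc_0^2\log n.
\]

\paragraph{Conclusion.}
Fano's inequality \citep[Section 2.7]{tsy09} implies that, for disjoint events $\mathcal F_1,\dots,\mathcal F_H$,
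\[
\frac1H\sum_{l=1}^H\mathbb P_l(\mathcal F_l)\le\frac{\max_l\KL(\mathbb P_l,\mathbb P_0)+\log2}{\log H}.
\]
Since $\log H\ge c\log n$, the right side is at most $\varepsilon$ when $c_0$ is small and $n$ is large. Let $t_l$ be the midpoint of $I_l$. Under $\mathbb P_l$, we have $\beta_s(t_l)=\delta$ and $\beta_s(t_{l'})=0$ for $l'\ne l$.

For (a), let $\mathcal F_l$ be the event that $\check\beta_s$ is strictly within $\delta/2$ of these values at all midpoints. For (b), let $\mathcal F_l$ be the event that $t_l$ is the only midpoint at which $\check\beta_s\ne0$. In both cases the events are disjoint, so $\mathbb P_l(\mathcal F_l)\le\varepsilon$ for some $l$. Since $\delta\ge c_02^{-\gamma}\epsilon_k$, the theorem follows.\qed

\begin{thebibliography}{99}

\bibitem[Bogdanov et al.(2016)]{bivw16}
A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In \emph{Advances in Cryptology (CRYPTO)}, 2016.

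\bibitem[Bullins et al.(2016)]{bhk16}
B. Bullins, E. Hazan and T. Koren. The limits of learning with missing data. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Cai et al.(2000)]{cfl00}
Z. Cai, J. Fan and R. Li. Efficient estimation and inferences for varying-coefficient models. \emph{J. Amer. Statist. Assoc.}, 95:888--902, 2000.

\bibitem[Cand\`es and Tao(2007)]{ct07}
E. Cand\`es and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.}, 35:2313--2351, 2007.

\bibitem[Cao et al.(2015)]{czf15}
H. Cao, D. Zeng and J. P. Fine. Regression analysis of sparse asynchronous longitudinal data. \emph{J. R. Stat. Soc. B}, 77:755--776, 2015.

\bibitem[Cao et al.(2016)]{clf16}
H. Cao, J. Li and J. P. Fine. On last observation carried forward and asynchronous longitudinal regression analysis. \emph{Electron. J. Stat.}, 10:1155--1180, 2016.

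\bibitem[Cesa-Bianchi et al.(2011)]{css11}
N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Efficient learning with partially observed attributes. \emph{J. Mach. Learn. Res.}, 12:2857--2878, 2011.

\bibitem[Chen and Cao(2017)]{cc17}
L. Chen and H. Cao. Analysis of asynchronous longitudinal data with partially linear models. \emph{Electron. J. Stat.}, 11:1549--1569, 2017.

\bibitem[Choudhury et al.(2026)]{cho26}
J. R. Choudhury, K. A. Verchand, R. J. Samworth and A. Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292, 2026.

\bibitem[Fontaine et al.(2026)]{fon26}
S. Fontaine, N. J. D'Silva, M. Costa de Medeiros, G. Y. Chen, J. Zhu and G. Li. Locally sparse varying coefficient mixed model with application to longitudinal microbiome differential abundance. arXiv:2601.10872, 2026.

\bibitem[Hastie and Tibshirani(1993)]{ht93}
T. Hastie and R. Tibshirani. Varying-coefficient models. \emph{J. R. Stat. Soc. B}, 55:757--796, 1993.

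\bibitem[Huang and Wang(2001)]{hw01}
Y. Huang and C. Y. Wang. Consistent functional methods for logistic regression with errors in covariates. \emph{J. Amer. Statist. Assoc.}, 96:1469--1482, 2001.

\bibitem[James et al.(2009)]{jwz09}
G. M. James, J. Wang and J. Zhu. Functional linear regression that's interpretable. \emph{Ann. Statist.}, 37:2083--2108, 2009.

\bibitem[Lefranc(1958)]{lef58}
M. Lefranc. Analyse spectrale sur $Z_n$. \emph{C. R. Acad. Sci. Paris}, 246:1951--1953, 1958.

\bibitem[Lin et al.(2017)]{lin17}
Z. Lin, J. Cao, L. Wang and H. Wang. Locally sparse estimator for functional linear regression models. \emph{J. Comput. Graph. Statist.}, 26:306--318, 2017.

\bibitem[Liu et al.(2023)]{lsc23}
C. Liu, Z. Sun and H. Cao. Regression analysis of mixed sparse synchronous and asynchronous longitudinal covariates with varying-coefficient models. \emph{Electron. J. Stat.}, 17:3103--3142, 2023.

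\bibitem[Loh and Wainwright(2012)]{lw12}
P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.}, 40:1637--1664, 2012.

\bibitem[Mullahy(1997)]{mul97}
J. Mullahy. Instrumental-variable estimation of count data models: applications to models of cigarette smoking behavior. \emph{Rev. Econ. Stat.}, 79:586--593, 1997.

\bibitem[\c{S}ent\"urk et al.(2013)]{sen13}
D. \c{S}ent\"urk, L. S. Dalrymple, S. M. Mohammed, G. A. Kaysen and D. V. Nguyen. Modeling time-varying effects with generalized and unsynchronized longitudinal data. \emph{Stat. Med.}, 32:2971--2987, 2013.

\bibitem[Tsybakov(2009)]{tsy09}
A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Xiong and Dubin(2010)]{xd10}
X. Xiong and J. A. Dubin. A binning method for analyzing mixed longitudinal data measured at distinct time points. \emph{Stat. Med.}, 29:1919--1931, 2010.

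\bibitem[Zhong et al.(2024)]{zzz24}
R. Zhong, C. Zhang and J. Zhang. Locally sparse estimator of generalized varying coefficient model for asynchronous longitudinal data. \emph{Statist. Sinica}, 34:1903--1921, 2024. arXiv:2206.04315.

\end{thebibliography}

\end{document}
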